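# A short proof of the rate of convergence of Lipschitz least squares estimates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study regression estimates which minimize the empirical $L_2$ risk over bounded functions with a prescribed Lipschitz constant. Beliakov and Kohler (2005) used empirical process theory to derive their rate of convergence for Hölder continuous regression functions. We give a short, self-contained proof, valid in every dimension and for every compactly supported design distribution. The noise is projected onto piecewise constant functions, and the probabilistic part of the argument reduces to two applications of Markov's inequality. No entropy integral, peeling, symmetrization or concentration inequality for suprema is needed.

The argument also yields the other two theorems of Beliakov and Kohler, on consistency and on additive regression functions.

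**Key words:** Additive models, consistency, least squares, Lipschitz functions, nonparametric regression, rate of convergence.

**AMS Classification:** 62G05, 62G08, 62G20.

# 1 Introduction

This paper is concerned with least squares estimation of a regression function under a Lipschitz constraint. Beliakov and Kohler (2005) showed that the estimate can be computed by quadratic programming, and proved three theorems about it. The central one, their Theorem 2, bounds the $L_2$ error for Hölder continuous regression functions. The other two treat consistency and additive regression functions.

Their proof of the rate starts from a bound on local covering numbers. This bound is inserted into the entropy conditions of two general results of Kohler (2002): a version of a fixed design theorem of van de Geer (2000), and a uniform inequality for relative deviations of empirical norms. Most of the work is contained in these results, which rest on chaining and peeling. The present textbook route goes through localized complexities, the entropy integral and concentration of suprema; see Chapters 13 and 14 of Wainwright (2019).

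The closest recent work is Wang (2026). For Lipschitz regression functions, Gaussian errors and a design density bounded away from zero and infinity, it shows that the worst-case risk has exact order $n^{-2/3}$, $\sqrt{\log(n)/n}$ and $n^{-1/d}$ for $d=1$, $d=2$ and $d\ge3$. The upper bound uses an integral representation of Lipschitz functions, a comparison of norms by bracketing, and a separate localization argument for $d=1$. Related bounds in the supremum norm are due to Peng (2026).

In this paper we replace these tools by two elementary facts. First, the projection of the noise onto a space of dimension $N$ has squared length at most of order $N$. Summing this bound over successively halved grids controls the error at the design points. The term of the coarsest grid is proportional to the error itself, so no separate localization is needed. Second, comparing the two $L_2$ norms of all step functions on $N$ cells requires only a comparison of the two measures of the $2^N$ unions of cells. This carries the bound over to the design distribution without a logarithmic loss.

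The individual devices are known. Dyadic decompositions for Lipschitz functions go back to Dudley (1969), and our sum may be viewed as a rudimentary chaining along linear spaces. Splitting off a projection of the noise is used for penalized estimates by Dalalyan, Hebiri and Lederer (2017) and by Ortelli and van de Geer (2021). We bound the projection as in Hsu, Kakade and Zhang (2012). Passing to unions of cells is familiar from histograms, cf. Lugosi and Nobel (1996). Our Lipschitz approximation is given by the formula of McShane (1934), and in the additive case we count lattice paths as in Kolmogorov and Tikhomirov (1959). Like Beliakov and Kohler, we treat the empirical error first. Our contribution is to show that these devices alone prove their theorems in full.

The results are stated in Section 2 and proved in Section 3.

# 2 Definition of the estimate and results

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed, with $\mathbf EY^2<\infty$ and $X\in\mathcal X$ a.s. for a compact set $\mathcal X\subset\mathbb R^d$. Write $\mu$ for the distribution of $X$ and $m(x)=\mathbf E\{Y|X=x\}$ for the regression function. For $M_n,\beta_n>0$ put

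$$\mathcal F_n=\big\{f:\mathcal X\to[-\beta_n,\beta_n]\ :\ |f(x)-f(z)|\le M_n\|x-z\|\ \ (x,z\in\mathcal X)\big\},\tag{1}$$

where $\|\cdot\|$ is the Euclidean norm. The estimate is any measurable choice of

$$m_n\in\arg\min_{f\in\mathcal F_n}\frac1n\sum_{i=1}^n|f(X_i)-Y_i|^2.\tag{2}$$

We number the theorems as Beliakov and Kohler do, and begin with consistency.

**Theorem 1** *If $M_n\to\infty$, $\beta_n\to\infty$ and $\beta_n^2(M_n^d+\log n)/n\to0$, then*

$$\int|m_n(x)-m(x)|^2\mu(dx)\to0\quad a.s.$$

The last assumption is implied by their condition $M_n^d\beta_n^{d+4}\log(n)/n\to0$.

For rates of convergence we assume, as they do, that $\epsilon=Y-m(X)$ satisfies

$$K^2\,\mathbf E\big\{e^{\epsilon^2/K^2}-1\,\big|\,X\big\}\le\sigma_0^2\quad a.s.\tag{3}$$

for some $K,\sigma_0>0$. The main result is the following.

**Theorem 2** *Let $L,M>0$ and $0<p\le1$. Suppose that (3) holds and that*

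$$|m(x)|\le L,\qquad |m(x)-m(z)|\le M\|x-z\|^p\qquad(x,z\in\mathcal X).\tag{4}$$

*Choose $\beta_n=L$ and $M_n=M^{(d+2)/(2p+d)}n^{(1-p)/(2p+d)}$, and put*

$$\rho=M^{\frac d{2p+d}}\,n^{-\frac p{2p+d}}.$$

*Then for $n\ge\max\{2,M^{-2},M^{d/p}\}$, with probability at least $1-4e^{-n\rho^2}$,*

$$\int|m_n(x)-m(x)|^2\mu(dx)\le c_1\cdot\begin{cases}\rho^2,&d=1,\\ \rho^2\log n,&d=2,\\ \rho^{1+2/d},&d\ge3.\end{cases}$$

*The constant $c_1$ depends only on $d,L,K,\sigma_0$ and the diameter of $\mathcal X$.*

Here $n\rho^2=(M^2n)^{d/(2p+d)}\to\infty$, so the probability tends to one. For $d=1$ the bound is that of Beliakov and Kohler, and it is optimal by Stone (1982). For $d\ge2$ their bound is a constant times

$$(\log n)^{\frac3d}\,M^{\frac{d+2}{2p+d}}\,n^{-\frac{2p}{2p+d}\cdot\frac{d+2}{2d}}=(\log n)^{\frac3d}\rho^{1+2/d}.$$

Thus Theorem 2 contains their theorem, including the dependence on $M$.

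For additive regression functions the univariate rate is attainable in any dimension (Stone (1985)). The next theorem gives this rate for the Lipschitz estimate.

**Theorem 3** *Suppose that (3) holds, that $\mathcal X=[0,1]^d$, and that $m(x)=\sum_{l=1}^dm^{(l)}(x_l)$, where each $m^{(l)}$ satisfies (4) on $[0,1]$. Put*

$$M_n=M^{\frac3{2p+1}}n^{\frac{1-p}{2p+1}},\qquad\rho=M^{\frac1{2p+1}}n^{-\frac p{2p+1}}.$$

*In (2), let $\mathcal F_n$ consist of all sums $\sum_{l=1}^df_l(x_l)$ of functions $f_l:[0,1]\to[-L,L]$ with Lipschitz constant at most $M_n$. Then for all sufficiently large $n$, with probability at least $1-4e^{-n\rho^2}$,*

$$\int|m_n(x)-m(x)|^2\mu(dx)\le c_2\,M^{\frac2{2p+1}}n^{-\frac{2p}{2p+1}},$$

*where $c_2$ depends only on $d,L,K,\sigma_0$.*

**Remark 1.** The smaller logarithmic factors in Theorem 2 are a by-product of the proof. In the more special setting of Wang (2026), the order for $d\ge3$ is already known, and for $d=2$ the factor $\log n$ can be replaced by $\sqrt{\log n}$.

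# 3 Proofs

Let $\mu_n$ be the empirical distribution of $X_1,\dots,X_n$ and let $\|\cdot\|_\mu$ be the norm of $L_2(\mu)$. On $\mathbb R^n$ we use the inner product $\langle u,v\rangle_n=\frac1n\sum_iu_iv_i$ with norm $\|\cdot\|_n$. In these expressions, a function or a random variable stands for the vector of its $n$ sample values.

We use the noise condition in its usual form

$$\mathbf E\{e^{t\epsilon}|X\}\le e^{\sigma^2t^2/2}\qquad(t\in\mathbb R).\tag{5}$$

If $\mathbf E\{\epsilon|X\}=0$, then (3) gives (5) with $\sigma^2=K^2/2+2\sigma_0^2$. Indeed, for $|t|\le1/K$, the inequality $e^x\le x+e^{x^2}$ and Jensen's inequality bound the left side by $(1+\sigma_0^2/K^2)^{t^2K^2}\le e^{t^2\sigma_0^2}$. For $|t|>1/K$, the inequality $t\epsilon\le t^2K^2/4+\epsilon^2/K^2$ bounds it by $e^{t^2(K^2/4+\sigma_0^2)}$.

For $k\in\mathbb N$ and $r>0$ define

$$S_k(r)=\sum_{j\ge1}2^{-j}\min\{1,2^{jk/2}r\}\le1.$$

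The first lemma bounds the error at the design points. It holds for any class $\mathcal F_n$ in (2).

**Lemma 1** *Let $\epsilon$ be a function of $(X,Y)$ satisfying (5), and let $a,r>0$ with $nr^2\ge1$. Let $V_0\subseteq V_1\subseteq\cdots$ be linear spaces of measurable functions with*

$$\dim V_j\le2^{jk}nr^2,\qquad\inf_{v\in V_j}\|f-v\|_\infty\le2^{-j}a\qquad(f\in\mathcal F_n,\ j\ge0).$$

*Then with probability at least $1-e^{-n}-2e^{-nr^2}$, for all $g\in\mathcal F_n$,*

$$\|m_n-g\|_n^2\le8\|Y-g-\epsilon\|_n^2+72\sigma^2r^2+48\sigma aS_k(r).$$

**Proof.** Condition on $X_1,\dots,X_n$. Let $P$ be an orthogonal projection in $\mathbb R^n$ of rank at most $q$, and let $Z$ be an independent standard normal vector. Integrating out $Z$ gives the equality below, and integrating out $\epsilon$ by (5) gives the first inequality:

$$\mathbf Ee^{\|P\epsilon\|^2/(4\sigma^2)}=\mathbf Ee^{\epsilon^TPZ/(\sqrt2\sigma)}\le\mathbf Ee^{\|PZ\|^2/4}\le2^{q/2}.$$

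By Markov's inequality, $\|P\epsilon\|_n\le3\sigma\sqrt{q/n}$ except with probability $e^{-q}$. Apply this to the identity and to the projections $P_j$ onto the vectors of sample values of $V_j$. Outside an event of probability at most $e^{-n}+\sum_{j\ge0}e^{-2^{jk}nr^2}\le e^{-n}+2e^{-nr^2}$, we get

$$\|P_j\epsilon\|_n\le3\sigma\min\{1,2^{jk/2}r\}\qquad(j\ge0).$$

Put $h=m_n-g$. Then $\|h-P_jh\|_n\le2^{1-j}a$. Since the spaces are nested,

$$h=P_0h+\sum_{j\ge1}(P_j-P_{j-1})h=P_0h+\sum_{j\ge1}P_j(h-P_{j-1}h).$$

The Cauchy–Schwarz inequality gives

$$\langle\epsilon,h\rangle_n\le\|P_0\epsilon\|_n\|h\|_n+\sum_{j\ge1}\|P_j\epsilon\|_n\|h-P_{j-1}h\|_n\le3\sigma r\|h\|_n+12\sigma aS_k(r).$$

By (2) we have $\|Y-g-h\|_n^2\le\|Y-g\|_n^2$, and therefore

$$\|h\|_n^2\le2\langle Y-g,h\rangle_n\le2\big(\|Y-g-\epsilon\|_n+3\sigma r\big)\|h\|_n+24\sigma aS_k(r).$$

Now use $2xy\le2x^2+y^2/2$ with $y=\|h\|_n$. $\square$

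The second lemma passes from $\mu_n$ to $\mu$.

**Lemma 2** *Fix a partition of $\mathcal X$ into at most $nr^2$ measurable cells. With probability at least $1-e^{-nr^2}$, every function $v$ which is constant on each cell satisfies*

$$\|v\|_\mu^2\le2\|v\|_n^2+4r^2\|v\|_\infty^2.$$

**Proof.** Let $u:\mathcal X\to[0,1]$ be measurable. Since $e^{-t}\le1-t/2$ on $[0,1]$, we have $\mathbf E\exp(-\sum_iu(X_i))\le\exp(-\frac n2\int u\,d\mu)$. By Markov's inequality,

$$\mathbf P\Big\{\int u\,d\mu>2\int u\,d\mu_n+2s\Big\}\le e^{-ns}\qquad(s>0).\tag{6}$$

Apply this with $s=2r^2$ to the indicators of the at most $2^{nr^2}$ unions of cells. Except with probability $e^{-nr^2}$, each such union $U$ satisfies $\mu(U)-2\mu_n(U)\le4r^2$. Take for $U$ the union of the cells $A$ with $\mu(A)>2\mu_n(A)$. If $v$ has the value $v_A$ on $A$, then

$$\|v\|_\mu^2-2\|v\|_n^2=\sum_Av_A^2\big(\mu(A)-2\mu_n(A)\big)\le\|v\|_\infty^2\big(\mu(U)-2\mu_n(U)\big)\le4r^2\|v\|_\infty^2.\qquad\square$$

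We now apply both lemmas to the class (1). Put $b=(\operatorname{diam}\mathcal X+2)^d$ and let

$$0<\delta\le1,\qquad a=\sqrt d\,M_n\delta,\qquad nr^2\ge b\,\delta^{-d}.\tag{7}$$

Partition $\mathcal X$ by the standard grid of half-open cubes of side $2^{-j}\delta$, and let $V_j$ consist of the functions which are constant on each cell. There are at most $2^{jd}b\delta^{-d}$ nonempty cells, and every $f\in\mathcal F_n$ varies by at most $2^{-j}a$ on each of them. So Lemma 1 applies with $k=d$.

For $g\in\mathcal F_n$, let $v\in V_0$ agree with $h=m_n-g$ at one point of each cell. Then $\|v\|_\infty\le2\beta_n$ and $\|h-v\|_\infty\le2a$, and Lemma 2 gives

$$\|h\|_\mu^2\le2\|v\|_\mu^2+8a^2\le4\|v\|_n^2+32\beta_n^2r^2+8a^2\le8\|h\|_n^2+32\beta_n^2r^2+40a^2.$$

Hence, under (5) and (7), with probability at least $1-e^{-n}-3e^{-nr^2}$,

$$\|m_n-g\|_\mu^2\le576\Big(\|Y-g-\epsilon\|_n^2+(\sigma^2+\beta_n^2)r^2+a^2+\sigma aS_d(r)\Big)\qquad(g\in\mathcal F_n).\tag{8}$$

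Theorems 1 and 2 follow from (8), independently of each other, by choosing the parameters.

**Proof of Theorem 1.** Fix $\eta>0$. Lipschitz functions are dense in $L_2(\mu)$, so there is a Lipschitz function $g$ with $\|g-m\|_\mu\le\eta$. Choose a bounded truncation $Y'$ of $Y$ with $\mathbf E(Y-Y')^2\le\eta^2$, and put $\epsilon=Y'-\mathbf E\{Y'|X\}$. This variable is bounded and conditionally centered, so (5) holds for some $\sigma>0$. Moreover,

$$Y-g(X)-\epsilon=(m-g)(X)+\big(Y-Y'-\mathbf E\{Y-Y'|X\}\big)$$

is a sum of two orthogonal terms and has second moment at most $2\eta^2$.

Put $r=\eta/\beta_n$ and choose $\delta$ so that $a=\min\{\eta,\eta^2/\sigma\}$. For large $n$ our assumptions give $g\in\mathcal F_n$, $\beta_n\ge\sigma$, (7) and $nr^2\ge2\log n$. By the Borel–Cantelli lemma, (8) holds a.s. for all large $n$. The strong law of large numbers and $S_d\le1$ now yield

$$\limsup_{n\to\infty}\|m_n-g\|_\mu^2\le576\cdot6\eta^2\quad a.s.$$

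Since $\|g-m\|_\mu\le\eta$, the assertion follows by letting $\eta\to0$ along a sequence. $\square$

**Proof of Theorem 2.** Put $\delta=(M^2n)^{-1/(2p+d)}$. Then

$$M\delta^p=M_n\delta=\rho,\qquad\delta^{-d}=n\rho^2,\tag{9}$$

and the condition on $n$ gives $\delta\le1$ and $n^{-1/2}\le\rho\le1$. Considering $t\le\delta$ and $t>\delta$ separately, we see that $Mt^p\le\rho+M_nt$ for all $t\ge0$. Therefore the $M_n$-Lipschitz function

$$g(x)=\min_{z\in\mathcal X}\big(m(z)+M_n\|x-z\|\big)\tag{10}$$

satisfies $m-\rho\le g\le m$. Also $g\ge-L$, so $g\in\mathcal F_n$.

Apply (8) with $\epsilon=Y-m(X)$, $a=\sqrt d\,\rho$ and $r=\sqrt b\,\rho$. Here $\|Y-g-\epsilon\|_n=\|m-g\|_n\le\rho$ and $S_d(r)\le\sqrt b\,S_d(\rho)$. So with probability at least $1-4e^{-n\rho^2}$,

$$\|m_n-m\|_\mu^2\le2\|m_n-g\|_\mu^2+2\rho^2\le c_3\big(\rho^2+\rho S_d(\rho)\big),$$

where $c_3$ depends only on $d,b,L,\sigma$.

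It remains to sum the series. For $d=1$,

$$S_1(\rho)\le\rho\sum_{j\ge1}2^{-j/2}\le3\rho.$$

For $d=2$, splitting the sum at $j=\lceil\log_2n\rceil$ gives

$$S_2(\rho)=\sum_{j\ge1}\min\{2^{-j},\rho\}\le\rho\lceil\log_2n\rceil+1/n\le5\rho\log n.$$

For $d\ge3$, the terms with $2^{-j}\le\rho^{2/d}$ sum to at most $2\rho^{2/d}$. The other terms equal $2^{j(d/2-1)}\rho$. They grow geometrically with ratio at least $\sqrt2$ and are bounded by $\rho^{2/d}$. Hence $S_d(\rho)\le6\rho^{2/d}$, and also $\rho^2\le\rho^{1+2/d}$. This proves all three bounds. $\square$

**Proof of Theorem 3.** Put $\delta=(M^2n)^{-1/(2p+1)}$, so that (9) holds in its univariate form. Since $\rho=M\delta^p$ and $\delta\to0$, we may assume $\delta\le1$, $\rho\le1$ and $2L/\rho+2\le e^{1/\delta}$. Applying (10) to each $m^{(l)}$ and adding, we obtain $g\in\mathcal F_n$ with $\|g-m\|_\infty\le d\rho$.

Let $V_j$ consist of the sums $\sum_lv_l(x_l)$ of univariate step functions on the grid of mesh $2^{-j}\delta$. Then $\dim V_j\le2^j\cdot2d/\delta$. So Lemma 1 applies with $k=1$, $a=d\rho$, $r^2=2d\rho^2$ and $\epsilon=Y-m(X)$. Since $S_1(r)\le3r$, we get

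$$\|m_n-g\|_n\le c_4\rho\tag{11}$$

except with probability $3e^{-n\rho^2}$, where $c_4$ depends only on $d$ and $\sigma$.

To pass to $\mu$, fix a representation $f=\sum_lf_l$ of each $f\in\mathcal F_n$. Define $\bar f$ by replacing $f_l$ on each interval $[i\delta,(i+1)\delta)\cap[0,1]$ by the constant $\rho\lfloor f_l(i\delta)/\rho\rfloor$. Then $\|f-\bar f\|_\infty\le2d\rho$ and $\|\bar f-g\|_\infty\le B:=d(2L+1)$. Each rounded component has at most $2L/\rho+2$ possible initial values. It then makes at most $1/\delta$ steps, each equal to $0$ or $\pm\rho$ because $M_n\delta=\rho$. So the number of functions $\bar f$ is at most

$$\big((2L/\rho+2)\,3^{1/\delta}\big)^d\le e^{3d/\delta}=e^{3dn\rho^2}.$$

Apply (6) with $s=4d\rho^2$ to each $u=(\bar f-g)^2/B^2$. Except with probability $e^{-n\rho^2}$,

$$\|\bar f-g\|_\mu^2\le2\|\bar f-g\|_n^2+8dB^2\rho^2\qquad(f\in\mathcal F_n).$$

Taking $f=m_n$ and using the triangle inequality, we find

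$$\|m_n-m\|_\mu\le3d\rho+\sqrt2\big(\|m_n-g\|_n+2d\rho\big)+\sqrt{8d}\,B\rho.$$

Together with (11), this is the assertion. $\square$

# 4 Conclusion

We derived the rate of convergence of the Lipschitz least squares estimate from two applications of Markov's inequality, one to projections of the noise and one to unions of cells. The resulting inequality (8) holds for every dimension and every design distribution on $\mathcal X$, and it also gives consistency. The cases $d=1$, $d=2$ and $d\ge3$ differ only in the value of the series $S_d$. For additive regression functions the approximating spaces grow as in the univariate case, which explains the univariate rate.
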